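# Sufficient Forecasting of Every Series in a Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large panel driven by $K$ factors, in which every series is in turn the target of a sufficient forecast. Each target may have its own $L$ predictive indices and its own unknown link, and we ask which factor dynamics are compatible with all these models at once. For generic loadings the answer is rigid. If $d$ indices are common to the panel, the conditional mean is a polynomial in the remaining directions, and its degree $n$ satisfies $\binom{n+2}{2}-2\le L-d$. The bound is attained for every $n\ge1$, does not involve $K$, and needs no smoothness. Thus a quadratic effect requires four series-specific indices and a cubic effect requires eight. With normal factors the degree is at most one, and the restriction is stable when the index models hold only approximately. We also give a pooled forecast whose nonparametric rate depends on $d$ instead of $L$.

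## 1 Introduction

Factor models are the standard device for forecasting with many predictors. Stock and Watson (2002) regressed the target linearly on principal components. Fan, Xue and Yao (2017) let the target depend on a few linear indices of the factors through an arbitrary link, estimated the indices by sliced inverse regression (Li, 1991), and called the method sufficient forecasting. Luo et al. (2022) brought in higher inverse moments, and Yu, Yao and Xue (2022) studied estimation of the link and predictive inference.

This theory concerns a single target, but in practice the targets come from the panel. Fan, Xue and Yao (2017) forecast each of 108 macroeconomic series from the others, using seven factors and one or two indices chosen anew for each series. These 108 models cannot be specified separately, because every series is a noisy linear function of the same seven factors. How much nonlinearity is left once the models are required to agree?

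To our knowledge this question has not been asked. Dimension reduction for multivariate responses (Cook and Setodji, 2003; Li, Wen and Zhu, 2008) recovers the *sum* of the index spaces of the responses, whereas our answer depends on their *intersection*. The closest classical fact is that a linear relation among ridge functions with distinct directions forces them to be polynomials (Kagan, Linnik and Rao, 1973; Buhmann and Pinkus, 1999). For single-index forecasts it bounds the degree by $K-1$. We show that for generic loadings the true bound is one.

Our tools come from the theory of linear spaces of matrices of bounded rank (Flanders, 1962), where classifications are available only for small ranks (Atkinson, 1983; Eisenbud and Harris, 1988). Carlini (2006) expressed the number of essential variables of a form as a matrix rank. Iarrobino (2005) and Zanello (2007) bounded from below the number of independent derivatives of a generic member of a space of forms, in terms of the derivatives of the whole space. We need instead a bound on the degree, for functions not known beforehand to be polynomials.

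This paper makes two contributions. The main one is structural: only common indices can enter nonparametrically, and the other directions enter through a polynomial whose degree obeys a sharp bound. The second is statistical: the structure yields a faster forecasting rate, and it persists quantitatively under misspecification.

Section 2 sets up the problem and describes the pooled forecast. Section 3 states the results, Section 4 works through examples, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Sufficient forecasting of a panel

### 2.1 Factor models and many targets

For $i=1,\dots,p$, consider

$$x_{it}=b_i'f_t+u_{it},\tag{2.1}$$

$$x_{i,t+1}=h_i(\Phi_i'f_t,\epsilon_{i,t+1}).\tag{2.2}$$

The factors $f_t\in\mathbb R^K$ are stationary, with mean zero and identity covariance. The matrix $\Phi_i$ has at most $\ell$ columns, the link $h_i$ is unknown, and $\epsilon_{i,t+1}$ is independent of $f_t$. Put

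$$m(f)=E(f_{t+1}\mid f_t=f),\qquad g_b=b'm,\qquad g_i=g_{b_i}.$$

If $E(u_{i,t+1}\mid f_t)=0$, then $g_i(f_t)$ is the best forecast of series $i$ from the current factors.

Let $S(b)$ be the smallest subspace such that $g_b$ is almost everywhere a function of the projection of $f$ onto it. Then $S_i=S(b_i)$ is the central mean subspace of series $i$ (Cook and Li, 2002). Write $L_i=\dim S_i$. Model (2.2) implies $L_i\le\ell$, and our main theorem uses nothing else about it.

### 2.2 Common and specific indices

Define

$$L=\max_iL_i,\qquad C=\bigcap_{i:L_i=L}S_i,\qquad d=\dim C,\qquad r=L-d.$$

Let $z\in\mathbb R^d$ and $w\in\mathbb R^{K-d}$ be orthonormal coordinates of $f$ in $C$ and $C^\perp$. We call $z$ the *common indices*. A series with $L_i=L$ has $r$ further *specific indices*.

We call the loadings *generic* if the following holds for every $l\ge1$. Whenever $M(b)$ is an $l\times l$ matrix of linear forms in $b$ with $\det M\not\equiv0$, the equation $\det M(b_i)=0$ holds for at most $(K-1)l^2$ values of $i$. For $l=1$ this says that any $K$ loadings are linearly independent. The property does not involve the dynamics and is unaffected by a change of basis for the factors.

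**Proposition 2.1.** *Lebesgue almost every $(b_1,\dots,b_p)$ is generic.*

The degree of nonlinearity will be governed by

$$r_n=\binom{n+2}{2}-2,\qquad n(r)=\max\{n\ge0:r_n\le r\}=\Big\lfloor\frac{\sqrt{8r+17}-3}{2}\Big\rfloor .$$

The first values are as follows.

| Specific indices $r$ | 0 | 1–3 | 4–7 | 8–12 | 13–18 |
|---|---|---|---|---|---|
| Degree $n(r)$ | 0 | 1 | 2 | 3 | 4 |

### 2.3 Pooled sufficient forecasting

Theorem 3.1 below shows that smoothing is needed only in $z$, which suggests Algorithm 1. Let $T$ be the sample size, $T_0=\lfloor T/2\rfloor$, $\omega=p^{-1/2}+T^{-1/2}$ and $R=\log^2T$. We take as given $K$, $L$, an integer smoothness $s\ge1$, and a small set $\mathcal J$ of pilot series.

**Algorithm 1** (Pooled sufficient forecasting of series $i$)

- Step 1: From the data up to $T_0$, obtain the principal component loadings $\hat B$ and estimates $\hat P_j$ of the projections $P_j$ onto $S_j$, $j\in\mathcal J$. Set $\hat\Lambda=(\hat B'\hat B)^{-1}\hat B'$ and $\hat f_t=\hat\Lambda x_t$.
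- Step 2: Let $\hat Q$ hold the eigenvectors of $|\mathcal J|^{-1}\sum_j\hat P_j$, by decreasing eigenvalue. Let $\hat d$ count those of the first $L$ eigenvalues that exceed $1-\omega^{1/2}$.
- Step 3: Project $\hat Q'\hat f_t$ onto the ball of radius $R$. Call its first $\hat d$ coordinates $\hat z_t$ and the others $\hat w_t$. Tile $[-R,R]^{\hat d}$ by cubes $I$ with centers $c_I$ and side $h=T^{-1/(2s+\hat d)}$. Let $\varphi_t$ collect the terms $1\{\hat z_t\in I\}(\hat z_t-c_I)^\beta\hat w_t^\alpha$ with $|\beta|<s$ and $|\alpha|\le n(L-\hat d)$.
- Step 4: For $T_0<t<T$, forecast by
$$\hat x_{i,t+1}=\varphi_t'\Big(I+\sum_{\tau=T_0+1}^{t}\varphi_\tau\varphi_\tau'\Big)^{-1}\sum_{\tau=T_0+1}^{t-1}\varphi_\tau x_{i,\tau+1}.$$

The averaging of projections in Step 2 is due to Krzanowski (1979). Step 4 is the recursive ridge forecast of Vovk (2001) and Azoury and Warmuth (2001).

## 3 Structural and asymptotic properties

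We use $\|\cdot\|$ for the Euclidean norm of vectors and tensors and for the spectral norm of matrices. For a multi-index $\alpha$, the monomial $w^\alpha$ has degree $|\alpha|$.

### 3.1 Assumptions

**Assumption 3.1** (Factors). The factors have a density that vanishes outside a convex open set $\Omega$ and is bounded away from zero on compact subsets of $\Omega$. Also, $E(u_{i,t+1}\mid f_t)=0$ for all $i$.

**Assumption 3.2** (Loadings). The loadings are generic.

Assumption 3.1 makes $m$ locally integrable on $\Omega$ and ensures that $S(b)$ exists. Neither continuity of $m$ nor a Markov property is required.

### 3.2 Degree of nonlinearity

Our main result shows that a bounded number of low-dimensional targets constrains the entire panel.

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold, and that $L_i\le\ell$ for more than $(K-1)(\ell+1)^2$ series. Then $L_i\le\ell$ for every series. Moreover, there are measurable functions $A_\alpha:\mathbb R^d\to\mathbb R^K$ such that*

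$$m(f)=\sum_{|\alpha|\le n(r)}A_\alpha(z)\,w^\alpha\quad\text{a.e. on }\Omega.\tag{3.1}$$

*In a suitable basis of $C^\perp$, not necessarily orthogonal, no coordinate appears in (3.1) with a power above one.*

The cases that arise in applications are explicit.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, the following hold, with $D$ denoting a constant matrix.*

*(a) If $r\le3$, or if $f_t$ is normal, then $m(f)=A_0(z)+A_1(z)w$.*

*(b) If $r=1$, then $m(f)=A_0(z)+\sigma(z)Dw$ for a single scalar function $\sigma$.*

*(c) If $d=0$, and either $L\le3$ or $f_t$ is normal, then $m(f)=Df$ and $L\le1$.*

Normality here refers only to the marginal law of $f_t$. Part (a) is a vector version of the functional-coefficient autoregression of Chen and Tsay (1993) and Fan, Yao and Cai (2003). That model is usually postulated, and here it is forced. By part (c), a panel without a common index cannot have $L=2$ or $L=3$.

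The next theorem shows that the bound is attained within the framework of sufficient forecasting.

**Theorem 3.2.** *Let $\Omega$ be the ball of radius $\sqrt{K+2}$ centered at the origin.*

*(a) For any bounded measurable $m_0:\Omega\to\mathbb R^K$, there is a stationary, geometrically strong mixing Markov chain $f_t$, uniform on $\Omega$, with $m=\varepsilon\{m_0-Em_0(f_t)\}$ for some $\varepsilon>0$. If $\{u_t\}$ is centered and independent of $\{f_t\}$, then (2.2) holds for every $i$, with $\Phi_i$ a basis of $S_i$.*

*(b) Let $n\ge1$, $d\ge0$ and $K\ge d+r_n+1$. Let the loadings be generic, with $p>(K-1)(d+r_n+1)^2$. Then $m_0$ can be chosen so that there are exactly $d$ common and $r_n$ specific indices, and $m$ has degree exactly $n$ in $w$.*

These factors are spherically symmetric, so they satisfy the linearity condition of inverse regression.

Model (2.2) restricts the whole predictive distribution. Accordingly, the polynomial structure extends to volatility and higher moments, with a degree bound that we do not claim is sharp.

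**Proposition 3.1.** *Suppose that Assumption 3.1 holds, that (2.2) holds for all $i$, and that $\{f_t\}$ and $\{u_t\}$ are independent with finite $k$th moments. Suppose that no nonzero polynomial of degree at most $k(\ell+1)$ vanishes at all loadings. In Section 2.2, replace $S_i$ by the smallest subspace through which the first $k$ conditional moments of $x_{i,t+1}$ depend on $f_t$. Then every conditional moment of $f_{t+1}$ of order at most $k$ is a polynomial in $w$ of degree at most $kr$, with coefficients depending on $z$.*

### 3.3 Rate of convergence

Let $p,T\to\infty$, with the factor process, the sequence of loadings and the target $i$ fixed. Let $\mathcal F_t$ be generated by $\{(f_\tau,u_\tau):\tau\le t\}$, and put $e_{t+1}=x_{i,t+1}-g_i(f_t)$.

**Assumption 3.3** (Forecasting). For some constant $M$:

(1) $E(e_{t+1}\mid\mathcal F_t)=0$, $E(e_{t+1}^2\mid\mathcal F_t)\le M$ and $E\exp\{(\|f_t\|+|x_{it}|)/M\}\le M$.

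(2) The $A_\alpha$ can be taken in $C^s(\mathbb R^d)$, with derivatives up to order $s$ of at most polynomial growth.

(3) The set $\mathcal J$ is fixed and $\bigcap_{j\in\mathcal J}S_j=C$. For some $\mathcal F_{T_0}$-measurable orthogonal matrix $H$,
$$\frac1T\sum_{T_0<t<T}\|\hat f_t-Hf_t\|^2=O_p(\omega^2),\qquad \max_{j\in\mathcal J}\|\hat P_j-HP_jH'\|=O_p(\omega).$$

Condition (3) records the usual first-stage rates. Fan, Xue and Yao (2017) bound $\|\hat\Lambda-\Lambda\|$ by $O_p(p^{-1/2}\omega)$, where $\Lambda=(B'B)^{-1}B'$ and $B=(b_1,\dots,b_p)'$. This gives the first rate, because $\hat f_t-f_t=(\hat\Lambda-\Lambda)x_t+\Lambda u_t$. Their Theorem 3.1 gives the second when inverse regression recovers $S_j$. A set $\mathcal J$ of at most $r+1$ series with intersection $C$ always exists.

**Theorem 3.3.** *Under the conditions of Theorem 3.1 and Assumption 3.3, there is a constant $\kappa$ such that*

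$$\frac1T\sum_{T_0<t<T}\{\hat x_{i,t+1}-g_i(f_t)\}^2=O_p\Big((\log T)^\kappa\big\{T^{-2s/(2s+d)}+p^{-1}\big\}\Big).$$

An unrestricted link of $L$ indices has optimal rate $T^{-2s/(2s+L)}$, even with known indices (Stone, 1982). The specific indices therefore drop out of the exponent, and for $d=0$ the rate is parametric up to logarithms.

### 3.4 Forecasting under index violation

Index models rarely hold exactly, so we now leave $m$ unrestricted. Suppose that series $i$ is forecast from a working subspace $V_i$. Assume that every $V_i$ contains a proper subspace $C_0$ of $\mathbb R^K$, with $\dim V_i\le\dim C_0+\bar r$, and put $n=n(\bar r)$.

Let $m^*$ be the best mean square approximation to $m$ that is polynomial of degree at most $n$ along $C_0^\perp$. Let $\Pi_i$ be the projection onto $V_i\cap C_0^\perp$, and define

$$\gamma=\min_{\Theta\ne0}\frac{\sum_i\|(I-\Pi_i^{\otimes(n+1)})\Theta(b_i)\|^2}{\sum_i\|\Theta(b_i)\|^2}.\tag{3.2}$$

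Here $\Theta$ ranges over linear maps from $\mathbb R^K$ to the symmetric tensors of order $n+1$ on $C_0^\perp$. Thus $\gamma$ is a matrix eigenvalue that depends only on the loadings and the working subspaces.

**Theorem 3.4.** *Let $f_t$ be normal and the loadings generic, with $p>(K-1)(\bar r+1)^2$. Suppose that each vector outside $C_0$ lies outside more than $(K-1)\bar r^2$ of the $V_i$. Then $\gamma>0$ and, whatever the dynamics,*

$$\sum_iE\big[g_i(f_t)-E\{g_i(f_t)\mid P_{V_i}f_t\}\big]^2\ \ge\ \gamma\sum_iE\{g_i(f_t)-b_i'm^*(f_t)\}^2 .$$

When $C_0=\{0\}$ and $1\le\bar r\le3$, the forecast $b_i'm^*$ is the population principal component regression. Forecasts with up to three dispersed indices then miss at least a fraction $\gamma$ of the nonlinear signal, however their links are chosen.

## 4 Examples

The examples in this section are analytic and use no data.

### 4.1 One index

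Let the $b_i$ be independent standard normal vectors, with $K\ge2$, and let $V_i=\mathrm{span}(b_i)$. View $\Theta$ as a tensor of order three, with symmetrization $\Theta^s$. For $\eta$ uniform on the unit sphere, $E\|\Theta(\eta)\|^2=\|\Theta\|^2/K$ and

$$E\,\Theta(\eta,\eta,\eta)^2=\frac{6\|\Theta^s\|^2+9\|\mathrm{tr}\,\Theta^s\|^2}{K(K+2)(K+4)}\le\frac{3\|\Theta\|^2}{K(K+2)}.$$

The inequality follows from Cauchy–Schwarz, since the symmetrization of $a\otimes I$ has squared norm $(K+2)\|a\|^2/3$. That tensor gives equality. Hence $\gamma\to(K-1)/(K+2)$ almost surely as $p\to\infty$. With seven factors, such forecasts capture in the limit at most one third of the nonlinear signal.

### 4.2 Factor interaction

Suppose that $L=2$ in Theorem 3.1. By Corollary 3.1, either all series use the same two indices, or

$$g_i(f)=b_i'A_0(z)+\sigma(z)\,b_i'Dw$$

with scalar $z$. Conversely, every forecast of this form has at most two indices. The interaction $f_1(f_2+f_3+1)$ simulated by Fan, Xue and Yao (2017) is of this type.

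### 4.3 Semiparametric loadings

Assumption 3.2 cannot be dropped. Let the loadings be exact functions of one covariate, $b_i=(1,\theta_i,\dots,\theta_i^{K-1})'$, with distinct $\theta_i$. Let $m_0$ have components $\binom{K-1}{j}f_1^{K-1-j}f_2^{\,j}$ for $0\le j<K$. Then $b_i'm_0=(f_1+\theta_if_2)^{K-1}$, so $L=1$ and $d=0$, yet the degree is $K-1$. Adding independent residuals with a density to the loadings restores genericity, by Proposition 2.1.

### 4.4 A macroeconomic panel

For $K=7$, Theorem 3.1 requires 25, 55 and 97 series when $\ell=1,2,3$ respectively. A panel of 108 series is large enough in all three cases. For instance, under our assumptions, if 55 of the series have two-index forecasts, then all 108 do. The dynamics are then linear, or depend on at most two common indices alone, or have the form displayed in Section 4.2.

## 5 Discussion

When sufficient forecasting is applied across a panel, its flexibility lies in the indices that the series share. Given those indices, the conditional mean is a polynomial of degree at most about $\sqrt{2(L-d)}$, and it is linear in the cases used in practice. The degree bound is sharp. We do not claim that the count $(K-1)(\ell+1)^2$ is optimal, and Theorem 3.4 is proved only for normal factors. The finite-sample behavior of Algorithm 1 remains to be studied.

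## 6 Appendix

We begin with two known results. Directional derivatives $\partial_v$ are taken in the sense of distributions on $\Omega$, so they always exist and commute.

**Lemma 6.1.** *Let $g$ be locally integrable on a convex open set, and let $W$ be a subspace. All derivatives of $g$ of order $n+1$ along $W$ vanish if and only if $g$ is a.e. a polynomial of degree at most $n$ in the $W$-coordinates, with coefficients that are measurable functions of the other coordinates.*

On a box this follows by mollification. The local polynomials agree because the sections of a convex set are connected.

**Lemma 6.2** (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). *Take any $N$ pairs $(\varphi_t,y_t)\in\mathbb R^q\times\mathbb R$ with $\|\varphi_t\|\le X$ and $|y_t|\le Y$. The forecasts $\hat y_t$ of Step 4 satisfy, for every $\theta$,*

$$\sum_t(\hat y_t-y_t)^2\le\sum_t(\theta'\varphi_t-y_t)^2+\|\theta\|^2+qY^2\log(1+NX^2/q).$$

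### 6.1 Proof of Proposition 2.1

If $\det M\not\equiv0$, then $M(b^*)$ is invertible for some rational $b^*$. After multiplying by its inverse we may assume $M(b^*)=I$. For fixed $l$ and $b^*$, such $M$ form an affine space of dimension $(K-1)l^2$.

Put $k=(K-1)l^2+1$. The algebraic set

$$\{(M,c_1,\dots,c_k):\det M(c_j)=0\text{ for all }j\}$$

has dimension at most $(K-1)l^2+k(K-1)<kK$. Its projection to $(\mathbb R^K)^k$ is semialgebraic of dimension below $kK$, and hence is null. Take the countable union over $l$, $b^*$ and all choices of $k$ series. ∎

### 6.2 Proof of Theorem 3.1

In the next three lemmas, $W$ is any subspace, $m$ is any $\mathbb R^K$-valued distribution, and $g_b=b'm$.

For a test function $\psi$, the number $\langle\partial_vg_b,\psi\rangle$ is a bilinear form $v'J_\psi b$. Choose matrices $J_1,\dots,J_N$ with the same span as the $J_\psi$, and put $J(b)=(J_1b,\dots,J_Nb)$. Then

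$$\partial_vg_b=0\iff v'J(b)=0.\tag{6.1}$$

Define

$$N(b)=\{v\in W:\partial_vg_b=0\},\qquad\rho(m)=\max_b\{\dim W-\dim N(b)\}.$$

Call $b$ *regular* if it attains this maximum. By (6.1), the regular vectors form a dense open set, on which the projection onto $N(b)$ is smooth in $b$.

Call $m$ *mobile* if, for every nonempty open set $O$, the spaces $N(b)$ with $b\in O$ span $W$. Differentiating $m$ can only enlarge $N(b)$, so derivatives of a mobile $m$ are mobile. We write $\partial_W^nm\ne0$ if some derivative of order $n$ along $W$ is nonzero.

The first lemma adapts the standard perturbation argument for spaces of bounded rank, which goes back to Flanders (1962).

**Lemma 6.3.** *Let $b$ be regular and $v\in N(b)$.*

*(a) $\partial_\xi\partial_vm=0$ for all $\xi\in N(b)$.*

*(b) For every $a\in\mathbb R^K$ there is $v_a\in W$ with $\partial_{v_a}g_b=-\partial_vg_a$ and $\partial_{v_a}\partial_vm=0$.*

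*Proof.* For small $\tau$, let $v(\tau)$ be the projection of $v$ onto $N(b+\tau a)$, and let $v_a$ be its derivative at zero. Differentiating $\partial_{v(\tau)}g_{b+\tau a}=0$ gives $\partial_{v_a}g_b+\partial_vg_a=0$. Applying $\partial_\xi$ yields $\partial_\xi\partial_vg_a=0$ for every $a$, which is (a). By (a) at $b+\tau a$, we have $\partial_{v(\tau)}^2m=0$. Differentiating this at zero completes (b). ∎

**Lemma 6.4.** *If $m$ is mobile and $\partial_W^km\neq0$ with $k\ge0$, then $\dim\{g_a:a\in\mathbb R^K\}\ge k+1$.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, apply mobility to the open set $\{b:g_b\ne0\}$. It contains some $b$ with a vector $v\in N(b)$ such that $\partial_W^{k-1}\partial_vm\ne0$. The map $\partial_v$ sends $\{g_a\}$ onto $\{a'\partial_vm\}$, which has dimension at least $k$ by induction. Its kernel contains $g_b\ne0$. ∎

The following lemma is the heart of the proof.

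**Lemma 6.5.** *If $m$ is mobile and $\partial_W^nm\ne0$ with $n\ge1$, then $\rho(m)\ge r_n$.*

*Proof.* For $n=1$ the claim is $\rho(m)\ge1$, which is clear. Let $n\ge2$.

By mobility, choose a regular $b$ and $v\in N(b)$ such that $m_1=\partial_vm$ satisfies $\partial_W^{n-1}m_1\ne0$. By mobility of $m$ again, choose $c$, regular for both $m$ and $m_1$, and $\tilde v\in N(c)$ such that $m_2=\partial_{\tilde v}\partial_vm$ satisfies $\partial_W^{n-2}m_2\neq0$. Throughout, $N(\cdot)$ refers to $m$.

Since $r_n-r_{n-1}=n+1$, by induction it suffices to show that

$$\rho(m)\ge\rho(m_1)+n+1.\tag{6.2}$$

Let $k=\dim N(c)=\dim W-\rho(m)$, and let

$$\mathcal E=\{\xi\in W:\partial_\xi\partial_vg_c=0\}.$$

Then $\dim\mathcal E=\dim W-\rho(m_1)$. Consider the linear map $\lambda(\xi)=\partial_\xi\partial_{\tilde v}g_b$ on $\mathcal E$. We bound its rank and its nullity in turn.

For the rank, Lemma 6.3(b) shows that $v_a\in\mathcal E$ and $\lambda(v_a)=-a'm_2$ for every $a$. Lemma 6.4 applied to $m_2$ then gives $\operatorname{rank}\lambda\ge n-1$.

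For the nullity, fix $\tau\ne0$ such that $c+\tau b$ is regular. The kernel of $\lambda$ contains the following three spaces.

- It contains $N(b)$, because $\xi\in N(b)$ satisfies $\partial_\xi\partial_vm=0$ and $\partial_\xi g_b=0$.
- It contains $N(c)$, because $\xi\in N(c)$ satisfies $\partial_\xi g_c=0$ and $\partial_\xi\partial_{\tilde v}m=0$.
- It contains $N(c+\tau b)$, because $\partial_vg_c=\partial_vg_{c+\tau b}$ and $\tau\partial_{\tilde v}g_b=\partial_{\tilde v}g_{c+\tau b}$.

Since $m_2\ne0$, Lemma 6.3(a) gives $v\notin N(c)$ and $\tilde v\notin N(b)$. In particular, $v$ and $\tilde v$ span a plane in $\ker\lambda$.

Suppose that $\dim\ker\lambda\le k+1$. The plane then meets the $k$-dimensional space $N(c+\tau b)$ in a nonzero vector $\xi=\alpha v+\beta\tilde v$. By Lemma 6.3(a),

$$0=\partial_\xi^2m=2\alpha\beta\,m_2 .$$

So $v$ or $\tilde v$ lies in $N(c+\tau b)$. The first case gives $v\in N(c)$ and the second gives $\tilde v\in N(b)$, and both are impossible.

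Hence $\dim\ker\lambda\ge k+2$, and $\dim\mathcal E\ge k+n+1$. This is (6.2). ∎

*Proof of Theorem 3.1.* By Lemma 6.1 with $n=0$ and (6.1), $S(b)$ is the column space of $J(b)$. Every minor of $J(b)$ of order $\ell+1$ vanishes at more than $(K-1)(\ell+1)^2$ loadings, so it vanishes identically. Thus $L\le\ell$, and $p>(K-1)(L+1)^2$.

For $v\in\mathbb R^K$, let

$$Z_v=\{b:\operatorname{rank}(J(b),v)\le L\}.$$

If $Z_v\ne\mathbb R^K$, some minor of order $L+1$ is a nonzero polynomial vanishing on $Z_v$. Multiplying the column taken from $v$, if there is one, by the first coordinate of $b$ makes all its entries linear forms. It follows that $Z_v=\mathbb R^K$ whenever $Z_v$ contains all the loadings or a nonempty open set.

Taking $v=0$ shows that $\dim S(b)\le L$ for all $b$. Hence $\mathcal U=\{b:\dim S(b)=L\}$ is open and dense, and

$$Z_v=\mathcal U^c\cup\{b\in\mathcal U:v\in S(b)\}.$$

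In particular, $Z_v$ contains all the loadings exactly when $v\in C$. Therefore, for every nonempty open set $O$,

$$C=\bigcap_{b\in O\cap\mathcal U}S(b).\tag{6.3}$$

Now take $W=C^\perp$. For $b\in\mathcal U$ we have $N(b)=S(b)^\perp$, so $\rho(m)=r$. Taking orthogonal complements in (6.3) shows that $m$ is mobile. By Lemma 6.5, all derivatives of order $n(r)+1$ along $W$ vanish, and Lemma 6.1 gives (3.1).

Finally, choose a basis of $W$ from the spaces $N(b)$, $b\in\mathcal U$. Each basis vector $v$ satisfies $\partial_v^2m=0$ by Lemma 6.3(a). ∎

### 6.3 Proof of Corollary 3.1

(a) If $r\le3$, then $n(r)\le1$. If $f_t$ is normal, Jensen's inequality gives

$$E\exp\{\|m(f_t)\|^2/4\}\le E\exp(\|f_{t+1}\|^2/4)<\infty.$$

So $\exp(\|m\|^2/4)$ has a finite Gaussian integral in $w$ for almost every $z$. A polynomial of degree at least two grows at least quadratically on some open cone, and would make this integral diverge.

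(b) Fix $b\in\mathcal U$. Since $r=1$, the derivatives of $g_b$ along $W$ span a line $\mathbb R\sigma$. The vectors $c\in\mathcal U$ with $N(c)\ne N(b)$ form an open set, which is nonempty by mobility. For such $c$, take $v\in N(b)\setminus N(c)$. Then $\partial_vg_c$ spans the derivatives of $g_c$ along $W$, and it lies in $\mathbb R\sigma$ by Lemma 6.3(b). These $c$ span $\mathbb R^K$, so every entry of $A_1$ is a multiple of $\sigma$.

(c) By (a), $m$ is affine, and it has mean zero. Then $S_i$ is spanned by $D'b_i$. ∎

### 6.4 Proof of Theorem 3.2

(a) The uniform law $\mu$ on $\Omega$ has mean zero and identity covariance. Define $m$ as in the statement, with $\varepsilon$ so small that $|\tilde f'm(f)|\le1/2$ for all $f,\tilde f\in\Omega$. Following the construction of Sarmanov (1966), let the chain move from $f$ to $\tilde f$ with $\mu$-density $1+\tilde f'm(f)$.

This density integrates to one in each argument, so $\mu$ is stationary. It is at least $1/2$, so Doeblin's condition gives geometric mixing. The conditional mean is $m(f)$.

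By spherical symmetry, $E_\mu(\tilde f\mid b'\tilde f=y)=yb/\|b\|^2$. Given $f_t$, the variable $b'f_{t+1}$ therefore has density $1+y\,g_b(f_t)/\|b\|^2$ relative to its marginal law. The conditional law of $x_{i,t+1}$ thus depends on $f_t$ only through $g_i(f_t)$, and the conditional quantile representation gives (2.2).

(b) Let $Y=(Y_{jk})$, with $1\le j\le n$ and $0\le k\le n$, be a matrix satisfying $Y_{jk}=Y_{kj}$ for $j,k\ge1$. It has $n+\binom{n+1}2=r_n+1$ free entries. Take these entries and $z_1,\dots,z_d$ to be distinct coordinates of $f$. Write $\beta=(\beta_0,\dots,\beta_n)'$ for the first $n+1$ coordinates of $b$, and define $m_0$ by

$$b'm_0(f)=\det\begin{pmatrix}\beta'\\ Y\end{pmatrix}+\beta_0\sum_{j=1}^de^{z_j}.$$

Adding $\tau\beta_j\beta_k$ to every $Y_{jk}$ preserves the symmetry. It also preserves the determinant, because it adds multiples of the first row to the others. Hence $\dim S(b)\le d+r_n$ on a dense set, and so for all $b$. Theorem 3.1 and (6.3) now apply.

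The monomials $\beta_j\beta_k$ attached to the free entries are distinct. The invariant directions therefore span all the $Y$-coordinates as $b$ ranges over any open set. Unused coordinates of $f$ are also invariant directions. On the other hand, if $\beta_0\ne0$ and $\partial_vg_b=0$, then $v$ has no $z$-component, because the $e^{z_j}$ are linearly independent modulo polynomials.

By (6.3), $C$ is the span of the $z$-coordinates. The degree in $w$ is $n$, so $r\ge r_n$ by Theorem 3.1. Hence $r=r_n$. ∎

### 6.5 Proof of Proposition 3.1

Let $G_b$ be the vector of the first $k$ conditional moments of $b'f_{t+1}$. It is polynomial in $b$ of degree at most $k$. By independence, $G_{b_i}$ is an invertible affine transform of the corresponding moments of $x_{i,t+1}$. The analogue of $J(b)$ has entries of degree at most $k$, so its minors of order $L+1$ have degree at most $k(\ell+1)$. The argument for (6.3) applies, and the kernels $N(b)=\{v:\partial_vG_b=0\}$, $b\in\mathcal U$, span $W=C^\perp$.

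Fix $b\in\mathcal U$, $v\in N(b)$ and $a\in\mathbb R^K$. Write $G_{b+\tau a}=\sum_{j\le k}\tau^j\Gamma_j$, and define $v(\tau)$ as in Lemma 6.3. Differentiating $\partial_{v(\tau)}G_{b+\tau a}=0$ exactly $j$ times at zero expresses $\partial_v\Gamma_j$ through derivatives of $\Gamma_0,\dots,\Gamma_{j-1}$. By induction, $\partial_v^{j+1}\Gamma_j=0$. Hence $\partial_v^{k+1}G_c=0$ for all $c$.

For $c\in\mathcal U$, extend a basis of $N(c)$ to a basis of $W$ by $r$ such vectors $v$. This shows that $G_c$ has degree at most $kr$ along $W$. Every conditional moment of order $1,\dots,k$ is a linear combination of entries of these $G_c$. ∎

### 6.6 Proof of Theorem 3.3

The matrix $|\mathcal J|^{-1}\sum_jP_j$ has eigenvalue one exactly on $C$, and its other eigenvalues are fixed and smaller. By Weyl's inequality, $\hat d=d$ with probability tending to one. By Davis and Kahan (1970), there is an $\mathcal F_{T_0}$-measurable orthogonal $Q$, whose first $d$ columns span $C$, with $\|\hat Q-HQ\|=O_p(\omega)$. With probability tending to one, $\|f_t\|\le R$ and $|x_{it}|\le R$ for all $t\le T$. We work on these events and write $\lesssim$ for inequality up to a constant times a power of $R$.

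Express $g_i$ in the coordinates $Q'f$. On each cube, replace its coefficient functions by their Taylor polynomials of degree $s-1$. This defines an $\mathcal F_{T_0}$-measurable $\theta\in\mathbb R^q$, which we set to zero if $\hat d\ne d$. We have $q+\|\theta\|^2\lesssim h^{-d}$ and $\|\varphi_t\|\lesssim1$.

On the ball of radius $R$, the Taylor error is $\lesssim h^s$ and $g_i$ has Lipschitz constant $\lesssim1$. Projection onto the ball is a contraction. Hence $\Delta_t=\theta'\varphi_t-g_i(f_t)$ satisfies

$$|\Delta_t|\lesssim h^s+\|\hat f_t-Hf_t\|+\|\hat Q-HQ\|.\tag{6.4}$$

Put $\hat\Delta_t=\hat x_{i,t+1}-g_i(f_t)$ and $\zeta_t=\hat\Delta_t-\Delta_t$, which are $\mathcal F_t$-measurable. Lemma 6.2 gives

$$\sum\hat\Delta_t^2\le\sum\Delta_t^2+\mathcal R+2\mathcal M,\qquad\mathcal R\lesssim h^{-d},\qquad\mathcal M=\sum e_{t+1}\zeta_t .$$

Let $\mathcal V=\sum\zeta_t^2$. The martingale $\sum_te_{t+1}\zeta_t1\{\sum_{\tau\le t}\zeta_\tau^2\le2^j\}$ has variance at most $M2^j$, and it equals $\mathcal M$ when $\mathcal V\le2^j$. Applying Chebyshev's inequality on each event $2^{j-1}\le1+\mathcal V<2^j$ gives

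$$P\{|\mathcal M|>A(1+\mathcal V)^{3/4}\}\le MA^{-2}\sum_{j\ge1}2^{j-3(j-1)/2}=O(A^{-2}).$$

Thus $2|\mathcal M|\le\mathcal V/4+O_p(1)$. Since $\mathcal V\le2\sum\hat\Delta_t^2+2\sum\Delta_t^2$, we obtain

$$\sum\hat\Delta_t^2\le3\sum\Delta_t^2+2\mathcal R+O_p(1).$$

By (6.4), $T^{-1}\sum\hat\Delta_t^2$ is $O_p(h^{2s}+\omega^2+h^{-d}/T)$ up to a power of $R$. The choice of $h$ gives the result. ∎

### 6.7 Proof of Theorem 3.4

Suppose that $\gamma=0$, with minimizer $\Theta$. Define $\tilde m$ by $b'\tilde m(f)=\langle\Theta(b),f^{\otimes(n+1)}\rangle$. This is a polynomial map of degree exactly $n+1$, and its index spaces satisfy $\tilde S_i\subset V_i\cap C_0^\perp$.

The proof of Theorem 3.1 uses only local integrability of $m$, so it applies to $\tilde m$ with $\ell=\bar r$. As $n+1>n(\bar r)$, the common subspace of $\tilde m$ contains some nonzero $v\in C_0^\perp$. This $v$ lies in $V_i$ whenever $\tilde S_i$ has the maximal dimension $\tilde L$. The remaining loadings are zeros of a nonzero minor of order $\tilde L\le\bar r$, so there are at most $(K-1)\bar r^2$ of them. This contradicts the hypothesis, and so $\gamma>0$.

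Now condition on the $C_0$-coordinates of $f_t$, and expand $g_b$ in Hermite polynomials of the $C_0^\perp$-coordinates. The component of degree $k$ corresponds isometrically to a symmetric tensor $\Theta_k(b)$ that is linear in $b$. Conditional expectation given $P_{V_i}f_t$ acts on it as $\Pi_i^{\otimes k}$. For $k\ge n+1$,

$$\|(I-\Pi_i^{\otimes k})\Theta_k(b_i)\|\ge\|(I-\Pi_i^{\otimes(n+1)}\otimes I)\Theta_k(b_i)\|.$$

Fix the last $k-n-1$ tensor indices, apply (3.2), and sum over those indices. This gives

$$\sum_i\|(I-\Pi_i^{\otimes k})\Theta_k(b_i)\|^2\ge\gamma\sum_i\|\Theta_k(b_i)\|^2.$$

The components with $k\ge n+1$ make up $g_i-b_i'm^*$. Summing over these $k$ and integrating over the $C_0$-coordinates completes the proof. ∎

## References

Atkinson, M. D. (1983). Primitive spaces of matrices of bounded rank II. *J. Austral. Math. Soc. A* 34, 306–315.

Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.* 43, 211–246.

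Buhmann, M. D. and Pinkus, A. (1999). Identifying linear combinations of ridge functions. *Adv. Appl. Math.* 22, 103–118.

Carlini, E. (2006). Reducing the number of variables of a polynomial. arXiv:math/0507531.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.

Chen, R. and Tsay, R. S. (1993). Functional-coefficient autoregressive models. *J. Amer. Statist. Assoc.* 88, 298–308.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* 30, 455–474.

Cook, R. D. and Setodji, C. M. (2003). A model-free test for reduced rank in multivariate regression. *J. Amer. Statist. Assoc.* 98, 340–351.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.* 7, 1–46.

Eisenbud, D. and Harris, J. (1988). Vector spaces of matrices of low rank. *Adv. Math.* 70, 135–155.

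Fan, J., Xue, L. and Yao, J. (2017). Sufficient forecasting using factor models. *J. Econometrics* 201, 292–306. arXiv:1505.07414.

Fan, J., Yao, Q. and Cai, Z. (2003). Adaptive varying-coefficient linear models. *J. R. Statist. Soc. B* 65, 57–80.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 10–16.

Iarrobino, A. (2005). Hilbert functions of Gorenstein algebras associated to a pencil of forms. arXiv:math/0412361.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley.

Krzanowski, W. J. (1979). Between-groups comparison of principal components. *J. Amer. Statist. Assoc.* 74, 703–707.

Li, B., Wen, S. and Zhu, L. (2008). On a projective resampling method for dimension reduction with multivariate responses. *J. Amer. Statist. Assoc.* 103, 1177–1186.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 316–327.

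Luo, W., Xue, L., Yao, J. and Yu, X. (2022). Inverse moment methods for sufficient forecasting using high-dimensional predictors. *Biometrika* 109, 473–487.

Sarmanov, O. V. (1966). Generalized normal correlation and two-dimensional Fréchet classes. *Soviet Math. Dokl.* 7, 596–599.

Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. *J. Amer. Statist. Assoc.* 97, 1167–1179.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Vovk, V. (2001). Competitive on-line statistics. *Int. Statist. Rev.* 69, 213–248.

Yu, X., Yao, J. and Xue, L. (2022). Nonparametric estimation and conformal inference of the sufficient forecasting with a diverging number of factors. *J. Bus. Econ. Statist.* 40, 342–354.

Zanello, F. (2007). Partial derivatives of a generic subspace of a vector space of forms: quotients of level algebras of arbitrary type. arXiv:math/0502466.
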